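# Beyond Langevin Unlearning: The Optimal Rate of Privacy Recuperation

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin unlearning removes a training point by continuing noisy gradient descent on the updated dataset. If training has privacy loss $\varepsilon_0$, reaching loss $\varepsilon$ this way costs about $\kappa\log(\varepsilon_0/\varepsilon)$, where $\kappa$ is an isoperimetric condition number. We determine how far this can be improved for smooth non-convex losses and small step sizes. The optimal worst-case cost is
$$\Theta\left(\kappa\,\frac{\log^2(\varepsilon_0/\varepsilon)}{\log(1/\varepsilon)}\right).$$
The lower bound covers every algorithm with local access to the losses, including momentum, Metropolis and higher-order methods. The upper bound changes only when fine-tuning stops: the number of steps is random, and its law depends on the loss of the deleted point. On $n$ data points this saves a factor of up to order $\log n$, and no algorithm saves more.

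## 1 Introduction

A user who withdraws a record expects its influence to leave any model trained on it. Retraining achieves this at a high price. Certified unlearning asks for a cheaper update whose output is statistically close to a retrained model.

Chien, Wang, Chen and Li [1] gave such a guarantee without convexity. They train with projected noisy gradient descent (PNGD), which is differentially private with loss $\varepsilon_0=O(1/n^2)$. After a deletion they run the same iteration on the new data, and the privacy loss decays exponentially. They call this decay *privacy recuperation*. They ask for better rates, and suggest Poincaré inequalities, Metropolis filters and Hamiltonian Monte Carlo as possible routes. We ask how fast privacy can be recuperated by any algorithm.

### 1.1 Our Contributions

Let $C$ be the Poincaré constant of the Gibbs distributions, $L$ the smoothness and $\sigma^2$ the noise level. Put $\kappa=LC/\sigma^2$. A noisy gradient step of size $\eta$ costs $\eta L$, and a query at an arbitrary point costs $1$. We show that the best privacy loss achievable at cost $s\kappa$ is
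$$\varepsilon=\varepsilon_0\exp\left(-\Theta\big(s+\sqrt{s\log n}\big)\pm O(1)\right).$$
Langevin unlearning achieves only the term $s$. The resulting costs are as follows.

| Method | Worst-case cost of reaching $\varepsilon$ |
|---|---|
| Retraining, by any algorithm | $\Omega(\kappa\log(1/\varepsilon))$ |
| Langevin unlearning | $\Theta(\kappa\log(\varepsilon_0/\varepsilon))$ |
| Optimal unlearning | $\Theta(\kappa\log^2(\varepsilon_0/\varepsilon)/\log(1/\varepsilon))$ |

The second expression is the geometric mean of the other two. In particular, lowering the privacy loss by a large constant factor costs $\Theta(\kappa/\log n)$. For $\varepsilon\le\varepsilon_0^2$, Langevin unlearning is optimal up to a constant. A $\sqrt\kappa$ rate is impossible.

The lower bound (Theorem 3.4) uses a landscape with an unknown number of hidden wells. The probability mass that must move after a deletion is a rational function of that number. A cheap algorithm can only produce, up to a tiny error, a polynomial of low degree.

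The upper bound (Theorem 3.3) rests on an exact identity. A loss-dependent stopping rule can realize a *signed* combination of the laws of the fine-tuning iterates. A more private learner allows larger coefficients, and this permits a limited Chebyshev acceleration.

Both bounds hold for the Gibbs learner, which [1] uses to estimate its non-convex savings, and for PNGD at all sufficiently small step sizes. If $C$ is a log-Sobolev constant instead, they match up to a factor $\log\log(1/\varepsilon)$.

### 1.2 Related Works

**Complexity of certified unlearning.** Gradient and Newton methods for convex losses are analyzed in [2, 3, 4]. For strongly convex losses, [5] proves lower bounds for methods that do not see the deleted data, and [6] shows that its gradients help. Ullah et al. [7] use likelihood ratios to unlearn exactly while retraining only rarely. Their guarantee concerns expected cost, whereas we bound the cost of every run, as [1] does. Exact unlearning of Gibbs algorithms is studied at the level of measures in [8].

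**Lower bounds for sampling.** Daeijavad and Asoodeh [9] determine the worst-case mixing time of non-convex PNGD up to a logarithm. Hidden modes give query lower bounds in [10, 11]. The closest result is that of Zhou and Suzuki [12], who prove an $\Omega(\kappa)$ bound under a log-Sobolev inequality from a constant warm start. They leave the joint dependence with dimension and accuracy open. An unlearner starts within a factor $1+O(1/n)$ of its target. We find the joint dependence on $\kappa$, on this warmness and on the accuracy.

**Polynomial methods.** Chebyshev polynomials accelerate ergodic averages [13] and Hamiltonian Monte Carlo for Gaussians [14]. Stopping rules that produce a prescribed law are studied in [15]. Our lower bound adapts the polynomial method of [16]. It is also inspired by Wu and Yang [17], whose sample complexity $\frac{k}{\log k}\log^2\frac1\epsilon$ for support-size estimation has the same shape as ours. Our Poincaré estimate follows the mean-difference approach of [18].

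Section 2 fixes the model, Section 3 states the results, and Section 4 lists open questions. The appendices contain the limitations and all proofs.

## 2 Preliminaries and Problem Setup

A dataset $\mathcal D\in\mathcal X^n$ defines $f_{\mathcal D}(x)=\frac1n\sum_i f(x;\mathbf d_i)$ on the ball $\mathcal C_R=\{x\in\mathbb R^d:\|x\|\le R\}$. PNGD is the iteration
$$x_{t+1}=\Pi_{\mathcal C_R}\big(x_t-\eta\nabla f_{\mathcal D}(x_t)+\sqrt{2\eta\sigma^2}\,W_t\big),\qquad W_t\overset{\text{iid}}\sim\mathcal N(0,I_d).$$
It has a unique stationary law $\nu_{\mathcal D}$ [1, Theorem 3.1], which the *PNGD learner* samples. The *Gibbs learner* samples the unbiased limit $\pi_{\mathcal D}\propto e^{-f_{\mathcal D}/\sigma^2}\mathbf 1_{\mathcal C_R}$.

**Assumption 2.1.**

1. Every $f(\cdot;\mathbf d)$ is $L$-smooth and $M$-Lipschitz on $\mathcal C_R$.
2. $|f(x;\mathbf d)-f(x;\mathbf d')|\le F$ for all $x,\mathbf d,\mathbf d'$.
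3. Every $\pi_{\mathcal D}$ satisfies the Poincaré inequality $\operatorname{Var}(h)\le C\,\mathbb E\|\nabla h\|^2$.

Item 2 follows from item 1 with $F=2MR$, after subtracting constants from the losses. Item 3 follows from the log-Sobolev inequality (LSI) $\operatorname{Ent}(h^2)\le 2C\,\mathbb E\|\nabla h\|^2$. We write
$$\kappa=LC/\sigma^2,\qquad \Delta=F/(\sigma^2n).$$

### 2.1 Definitions of Privacy and Cost

Datasets are adjacent if they differ in one entry. For $\alpha>1$, let $D_\alpha(\rho\|\nu)=\frac1{\alpha-1}\log\mathbb E_\nu(d\rho/d\nu)^\alpha$. Let $d_\alpha(\rho,\nu)$ be the larger of $D_\alpha(\rho\|\nu)$ and $D_\alpha(\nu\|\rho)$.

**Definition 2.2 (Rényi unlearning [1]).** A learner $\mathcal M$ and an unlearner $\mathcal U$ achieve $(\alpha,\varepsilon)$-RU if, for all adjacent $\mathcal D,\mathcal D'$, the laws of $\mathcal U(\mathcal M(\mathcal D),\mathcal D,\mathcal D')$ and $\mathcal M(\mathcal D')$ are within $\varepsilon$ in $d_\alpha$.

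For adjacent datasets we have $\pi_{\mathcal D'}\propto w\,\pi_{\mathcal D}$, where
$$w=e^{(f_{\mathcal D}-f_{\mathcal D'})/\sigma^2}\in[e^{-\Delta},e^{\Delta}].$$
The second derivative of $t\mapsto\log\mathbb E_{\pi_{\mathcal D}}w^t$ is a variance of $\log w$, so it is at most $\Delta^2$. Hence the privacy loss of the Gibbs learner before unlearning is at most
$$\varepsilon_0:=\alpha\Delta^2/2 .$$

**Definition 2.3 (Local unlearner).** A local unlearner starts at the trained model and fixes a step size $\eta'\le1/L$. At each point it visits, it sees the germs of all the losses, and hence their values and all existing derivatives. It has no other access to the losses. It chooses adaptively between two moves:

- a *jump* to any point of $\mathcal C_R$, at cost $1$;
- a *noisy step* $x\mapsto\Pi_{\mathcal C_R}(x-\eta'\xi+\sqrt{2\eta'\sigma^2}\,W)$, with any $\|\xi\|\le M$ and a fresh Gaussian $W$, at cost $\eta'L$.

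It may use unlimited computation and randomness, and may output any point of $\mathcal C_R$. Its cost is the largest total over all runs.

An algorithm that makes $K$ oracle queries in $\mathcal C_R$ has cost at most $K$. Langevin unlearning with $K$ iterations has cost $K\eta L$.

## 3 Optimal Recuperation: Main Results

### 3.1 Small-Step Limit and General Idea

Let $(H_t)$ be the semigroup of the reflected Langevin diffusion for $f$ on $\mathcal C_R$. It is reversible for the Gibbs law $\pi$. Under the Poincaré inequality, its norm on mean-zero functions in $L^2(\pi)$ is at most $e^{-\sigma^2t/C}$. The first lemma transfers results from this process to PNGD.

**Lemma 3.1 (Small steps).** Fix $d,R,L,M,\sigma$. Let $\eta_i\to0$, and let $L$-smooth, $M$-Lipschitz functions $f_i$ converge to $f$ in $C^1(\mathcal C_R)$. Let $P_i$ be their PNGD kernels. If $\mu_i\to\mu$ weakly and $k_i\eta_i\to t>0$, then $\mu_iP_i^{k_i}\to\mu H_t$ in total variation. Moreover, $\mathrm{TV}(\nu_{\mathcal D},\pi_{\mathcal D})\to0$ as $\eta\to0$, uniformly over such losses.

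Fine-tuning for $j$ rounds with a kernel $P$ multiplies the error by $P^j$. Averaging these powers with positive weights cannot speed up the slowest mode. Signed weights can, and privacy makes them available.

**Lemma 3.2 (Signed mixtures by stopping).** Let $\pi'\propto w\pi$, and let $P$ be a Markov kernel with $\pi'P=\pi'$. Let $p(z)=\sum_jp_jz^j$ be a real polynomial with $p(1)=1$. Put $A=\sum_j|p_j|$ and $a_j=|p_j|/A$. If $(A+1)\|w-1\|_\infty\le1$, then
$$q_j(x)=a_j+(a_j-p_j)\,(w(x)-1)\tag{1}$$
is a probability vector for every $x$. Draw $x\sim\pi$, draw $J\sim q(x)$, and apply $P$ to $x$ for $J$ rounds. The output has law exactly $\pi\,p(P)$.

The rule does not need the normalizing constant of $\pi'$.

### 3.2 Unlearning Guarantees and Lower Bounds

Given a budget $s>0$, set
$$r=\Big\lfloor\log\frac1{6\alpha\Delta}\Big\rfloor,\qquad \beta=e^{-s/(r+1)},\qquad p(z)=\frac{z\,T_r(z/\beta)}{T_r(1/\beta)},$$
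where $T_r$ is the Chebyshev polynomial of degree $r$. *Chebyshev stopping* evaluates $w$ at the trained model, draws $J\in\{1,\dots,r+1\}$ from (1), and runs $J$ rounds of fine-tuning on $\mathcal D'$.

**Theorem 3.3 (RU guarantee of Chebyshev stopping).** Suppose that Assumption 2.1 holds and $r\ge1$. In each of the following settings, Chebyshev stopping achieves $(\alpha,\varepsilon)$-RU with
$$\varepsilon\le 80\,\varepsilon_0\exp\big(-s-\sqrt{rs}\big).$$

1. The learner is Gibbs. A round is any $\pi_{\mathcal D'}$-reversible kernel whose norm on mean-zero functions in $L^2(\pi_{\mathcal D'})$ is at most $\beta$.
2. The learner is PNGD with $\eta\le\eta_0$. A round is $\lfloor sC/((r+1)\sigma^2\eta)\rfloor$ PNGD iterations, so the cost is at most $s\kappa$. Here $\eta_0>0$ depends on the numerical parameters, including $d$ and $R$, but not on the losses.

The main theorem shows that this curve is optimal.

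**Theorem 3.4 (Lower bound for all local unlearners).** There is a universal constant $c_0$ with the following property. Let $n\ge8$, $s>0$ and $\kappa=LC/\sigma^2\ge(s+\log n)^{c_0}$. Then there are a dimension $d\le(s+\log n+\log\kappa)^{c_0}$, a radius $R$, a number $\eta_0>0$ and a collection of loss functions with $\mathcal X=\{0,1\}$ such that:

1. Every member satisfies Assumption 2.1 with $M=\sigma\sqrt L$ and $F=\sigma^2$. All its Gibbs laws also satisfy LSI with constant $c_0C\log(s+\log n)$.
2. Let the learner be Gibbs, or PNGD with $\eta\le\eta_0$. Take $\mathcal D=(1,0,\dots,0)$ and $\mathcal D'=(0,\dots,0)$. For every local unlearner of cost at most $s\kappa$, there is a member on which the unlearned law $\rho$ and the retrained law $\nu'$ satisfy
$$D_\alpha(\rho\|\nu')\ge\varepsilon_0\exp\Big(-c_0\big(1+s+\sqrt{s\log n}\big)\Big)\qquad\text{for all }1<\alpha\le n.$$

The bound concerns a single direction of the divergence, so weakening Definition 2.2 to that direction would not help.

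**Corollary 3.5 (Optimal cost).** There is a universal constant $c$ with the following property. Let $M=\sigma\sqrt L$, $F=\sigma^2$, $n\ge c$, $1<\alpha\le\sqrt n$, $\varepsilon\le\varepsilon_0/c$ and $\kappa\ge\log^c(1/\varepsilon)$. Consider PNGD with sufficiently small steps under Assumption 2.1. Up to universal factors, the cost
$$\kappa\,\frac{\log^2(\varepsilon_0/\varepsilon)}{\log(1/\varepsilon)}$$
is sufficient for $(\alpha,\varepsilon)$-RU on every ball and necessary on some ball.

**Comparison with a fixed number of iterations.** Even if the LSI constant stays equal to $C$ during fine-tuning, the bound of [1, Theorem 3.2] is no better than $\varepsilon_0e^{-2s/\alpha}$ at cost $s\kappa$. Our proof with $p(z)=z$ removes the factor $1/\alpha$. The term $\sqrt{s\log n}$ requires a different algorithm: Appendix C gives a one-dimensional example on which Langevin unlearning leaves loss $\varepsilon_0e^{-O(1+s)}$.

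**Comparison with retraining.** A sampler is an unlearner that ignores its input. The hard targets for $n=8$ are also valid targets for every other $n$. Theorem 3.4 therefore shows that retraining costs $\Omega(\kappa\log(1/\varepsilon))$, even from a start with bounded density ratio.

### 3.3 Practical Aspects

**Implementation.** Computing $w$ takes one loss evaluation for the deleted point and one for its replacement. Fine-tuning uses only $\mathcal D'$, and no state is stored between requests. The number $J$ depends on the deleted point, so it should be discarded and the response time padded.

**Other samplers.** Part 1 of Theorem 3.3 applies to Metropolis-adjusted chains at any step size. A reversible chain with absolute spectral gap $1/t_{\rm rel}$ needs at most $s\,t_{\rm rel}+r+1$ steps.

**Batch unlearning.** For $S$ simultaneous deletions, both theorems hold with $n$ replaced by $n/S$. The proofs are unchanged, except that the hard dataset $\mathcal D$ contains $S$ ones.

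## 4 Conclusions and Future Directions

Differential privacy helps unlearning in two ways. It places the trained model near its target, as shown in [1]. It also allows signed combinations of fine-tuning iterates. For general non-convex losses, these two effects give the optimal rate.

**Constant step sizes.** PNGD with $\eta\asymp1/L$ is generally not reversible. We do not know whether the factor $\log n$ can still be gained there.

**Sequential requests.** We treat one request or one batch. Whether the gain persists over an unbounded stream of requests remains open.

## A Limitations

The threshold $\eta_0$ comes from a compactness argument and is not explicit. Our isoperimetric hypotheses concern the Gibbs laws, whereas [1, Theorem 3.2] places them on $\nu_{\mathcal D}$. Under LSI, a factor $\log\log(1/\varepsilon)$ separates our two bounds.

The lower bound is for black-box losses, worst-case cost, and an unlearner that inherits only the trained model. The characterization covers $\varepsilon<\varepsilon_0<1$. We have not optimized constants and report no experiments.

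## B Proof of Lemma 3.1

For fixed $f$ with PNGD kernel $P$, Lamperski [19, Section 3.3] proves
$$W_1(\mu P^k,\mu H_{k\eta})\le c\,(\eta\log k)^{1/4},\qquad W_1(\mu H_t,\pi)\le c\,e^{-c't}$$
for $\eta\le1/2$ and $k\ge4$. The constants $c,c'>0$ do not depend on $\mu,\eta,k,t$. Chains for $f_i$ and $f$ with the same start and noise stay within distance $k\eta e^{Lk\eta}\|\nabla f_i-\nabla f\|_\infty$. Thus $\mu_iP_i^{k_i}\to\mu H_t$ weakly.

Fix $\zeta>0$ and $0<\delta<t$. Let $l_i=\lfloor\delta/\eta_i\rfloor$ and $\lambda_i=\mu_iP_i^{k_i-l_i}$, so that $\lambda_i\to\mu H_{t-\delta}$ weakly.

Removing the drift from the last $l_i$ steps costs at most $\delta M^2/(4\sigma^2)$ in KL divergence. The drift-free walk moves farther than $\zeta$ with probability at most $2d\sigma^2\delta/\zeta^2$, by Doob's inequality. Therefore
$$\mathrm{TV}\big(\mu_iP_i^{k_i},\ \lambda_i*\mathcal N(0,2\sigma^2l_i\eta_iI)\big)\le\lambda_i\{\|x\|\ge R-\zeta\}+\frac{M\sqrt\delta}{\sigma}+\frac{2d\sigma^2\delta}{\zeta^2}.$$

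The Gaussian convolutions converge in total variation by Scheffé's lemma. Let $i\to\infty$, then $\delta\to0$, then $\zeta\to0$. The right side vanishes by the portmanteau theorem, because $\mu H_t$ has a density. So $\mu_iP_i^{k_i}$ is Cauchy in total variation, which proves the first claim.

Any weak limit point of the stationary laws of $P_i$ is invariant under every $H_t$, and hence equals $\pi$. The first claim, applied to these stationary laws, gives convergence in total variation. Uniformity follows from the Arzelà–Ascoli theorem. ∎

## C Proofs of Lemma 3.2 and Theorem 3.3

**Proof of Lemma 3.2.** The $q_j$ sum to one because $\sum_j a_j=\sum_j p_j=1$. They are nonnegative because $|a_j-p_j|\le(1+A)a_j$. Write $w\pi=Z\pi'$. Since $q_j=p_j+(a_j-p_j)w$, the output law is
$$\sum_j(q_j\pi)P^j=\sum_jp_j\,\pi P^j+Z\sum_j(a_j-p_j)\,\pi'=\pi\,p(P).\qquad∎$$

**Proof of Theorem 3.3, part 1.** The recurrence $T_{r+1}=2zT_r-T_{r-1}$ shows that the absolute values of the coefficients of $T_r$ sum to at most $(1+\sqrt2)^r$. Write $1/\beta=\cosh y$. Then $T_r(1/\beta)=\cosh(ry)\ge\beta^{-r}$, and so
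$$A\le(1+\sqrt2)^r\le\frac1{6\alpha\Delta}.$$

Also $\cosh y\le e^{y^2/2}$, so $y\ge\sqrt{2s/(r+1)}\ge\sqrt{s/r}$. On $[-\beta,\beta]$ we have $|p|\le\beta/\cosh(ry)$. This is at most $e^{-s}$ and also at most $2e^{-\sqrt{rs}}$. Thus
$$\sup_{[-\beta,\beta]}p^2\le2e^{-s-\sqrt{rs}}.$$

Since $r\ge1$, we have $\Delta<1/16$ and $\|w-1\|_\infty\le2\Delta$, so Lemma 3.2 applies. Let $\phi=d\pi_{\mathcal D}/d\pi_{\mathcal D'}-1$. It has mean zero under $\pi_{\mathcal D'}$, and $|\phi|\le e^{2\Delta}-1\le3\Delta$.

By reversibility, the output has density $1+\psi$ with respect to $\pi_{\mathcal D'}$, where $\psi=p(P)\phi$. The coefficient bound and the spectral theorem give
$$\|\psi\|_\infty\le3A\Delta\le\frac1{2\alpha},\qquad \|\psi\|_2^2\le18\Delta^2e^{-s-\sqrt{rs}}.$$

For $m\in\{\alpha,1-\alpha\}$ and $|t|\le1/(2\alpha)$, we have $m(m-1)=\alpha(\alpha-1)$ and $\frac14\le(1+t)^{m-2}\le4$. Taylor's theorem gives
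$$\mathbb E(1+\psi)^m\le1+2\alpha(\alpha-1)\|\psi\|_2^2.$$
The two values of $m$ are the two directions of the divergence. Hence
$$d_\alpha\le2\alpha\|\psi\|_2^2\le72\,\varepsilon_0e^{-s-\sqrt{rs}}.\qquad∎$$

**Proof of part 2.** Suppose the bound fails along a sequence of instances with $\eta_i\to0$. Subtract a common constant from the two objectives of each instance and pass to a subsequence on which both converge in $C^1$. The bound on $w$ and the Poincaré inequality pass to the limit.

Let $\rho_i$ and $\nu_i'$ be the unlearned and retrained laws. By Lemma 3.1, they converge in total variation to the laws $\rho$ and $\pi'$ of part 1 for the round $H_t$, where $t=sC/((r+1)\sigma^2)$. This round has norm at most $\beta$ on mean-zero functions. Consequently, the ratio $h_i=d\rho_i/d\nu_i'$ under $\nu_i'$ converges in distribution to $d\rho/d\pi'$ under $\pi'$.

The shifted-divergence bound for noisy iterations of $(1+\eta L)$-Lipschitz maps [20, Section 3.1] states that $k$ PNGD steps from any $x,x'\in\mathcal C_R$ satisfy
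$$D_{2\alpha}(\delta_xP^k\|\delta_{x'}P^k)\le\frac{2\alpha R^2}{\eta\sigma^2\sum_{j=1}^k(1+\eta L)^{-2j}}\le\frac{2\alpha R^2e^{2Lk\eta}}{\sigma^2k\eta}.$$
Take $k$ to be the length of a round. Since $J\ge1$, both $\rho_i$ and $\nu_i'$ are mixtures of such laws. Joint convexity of $e^{(2\alpha-1)D_{2\alpha}}$ bounds $\mathbb Eh_i^{2\alpha}$ and $\mathbb Eh_i^{1-2\alpha}$ uniformly for large $i$.

So $h_i^\alpha$ and $h_i^{1-\alpha}$ are uniformly integrable, and $d_\alpha(\rho_i,\nu_i')\to d_\alpha(\rho,\pi')$. Since $72<80$, this is a contradiction. ∎

**A fixed number of iterations is slower.** Take $d=1$, $R=\sqrt C$, $f(x;0)=0$ and $f(x;1)=\sigma^2x/R$, with the datasets of Theorem 3.4. Every Gibbs law is log-concave, with Poincaré constant at most $4R^2/\pi^2\le C$. Here $\|\phi\|_2^2\asymp n^{-2}$ and $\|\phi'\|_2^2\asymp n^{-2}/C$.

Jensen's inequality for the spectral measure gives $\|H_t\phi\|_2^2\ge\|\phi\|_2^2e^{-O(s)}$ at $t=sC/\sigma^2$. The lower Taylor estimate above gives $D_\alpha\ge\varepsilon_0e^{-O(1+s)}$. The same limiting argument transfers this to small steps.

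## D Proof of Theorem 3.4

### D.1 Proof Sketch

The loss is flat except on $k$ random caps of the ball. Each cap holds a well of mass $\omega$ relative to the flat background. Put $z=k\omega$. The deleted point increases every well's mass by the factor $1+1/n$. The unlearner must therefore raise the weight of the background from $1/Z(z)$ to $1/(1+z)$, where
$$Z(z)=1+(1+1/n)z.$$

A cheap algorithm finds few caps. We deduce that the background weight it produces is close to $\Psi(z)/Z(z)$ for a polynomial $\Psi$ of low degree. Success makes $(1+z)\Psi(z)-Z(z)$ small on a long interval. But this polynomial equals $1/n$ at $z=-1$, and a polynomial of low degree cannot change that quickly.

### D.2 Formal Proof

Dividing the losses by $\sigma^2$ and rescaling space preserves $\kappa$ and all costs. We may thus take $\sigma=F=1$, $M=8$ and $L=64$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

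**Parameters.** Let $N$ be an integer above a sufficiently large universal constant, and let $\tau\ge N^{50}$. Both are fixed at the end. Put $\theta=N^{-5}$, and let $g$ be the density of $\mathcal N(0,v)$. Choose $v\ge5\log N$ so that, with $a=v+\frac52\log N$,
$$\gamma:=g(a)=\theta/\tau .$$
Such a $v$ exists because $g(a)\ge N^{-10}$ at $v=5\log N$, and $g(a)\to0$ as $v\to\infty$. Set $d=\lceil(Nv)^{20}\rceil$ and $R=\sqrt{dv}$. Then
$$v\le a\le\tfrac32v,\qquad e^{2(v-a)}=\theta,\qquad e^{-2v}\le\gamma\le e^{-v/2},\qquad v\le3\log\tau,\qquad N^2R^2\le\tau .$$

**The losses.** Let $\mu$ be uniform on $\mathcal C_R$, and let $\lambda$ be uniform on the unit sphere. For a list $U=(u_1,\dots,u_k)$ of unit vectors, define
$$b(y)=(e^{y-a}-1)_+^2,\qquad b_j(x)=b(\langle u_j,x\rangle),\qquad B=1+\sum_jb_j,$$
$$f(x;0)=-\log B(x),\qquad f(x;1)=f(x;0)-n\log\Big(1+\frac{1-1/B(x)}n\Big).$$
Let $\omega=\int b_j\,d\mu$, which does not depend on $u_j$. Put $\mu_j=b_j\mu/\omega$ and $z=k\omega$. For the two datasets of the theorem,
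$$\pi_{\mathcal D'}=\frac{\mu+\omega\sum_j\mu_j}{1+z},\qquad \pi_{\mathcal D}=\frac{\mu+(1+1/n)\,\omega\sum_j\mu_j}{Z(z)},\qquad \mathbb E_{\pi_{\mathcal D'}}\frac1B=\frac1{1+z}.\tag{2}$$

Call a list *spread* if $\sum_ju_ju_j^\top\preceq2I$. A list of $q$ vectors is spread if all its pairwise inner products are at most $1/q$ in absolute value. The spherical cap bound therefore gives
$$\Pr[q\text{ independent }\lambda\text{-vectors are not spread}]\le q^2e^{-d/(2q^2)}.\tag{3}$$
This is at most $2^{-N}$ for $q\le N^8$, and at most $\gamma^q$ for $q=\lceil Nv\rceil$.

**Lemma D.1 (One-dimensional estimates).** Let $\varphi$ be the density of $\langle u_j,x\rangle$ for $x\sim\mu$.

(a) $\omega\asymp\theta$. The slab $\langle u_j,x\rangle\in[0,\sqrt v]$ has $\mu$-measure $\gtrsim1$. The slab $\langle u_j,x\rangle\in[2v-\sqrt v,2v]$ has $\mu_j$-measure $\gtrsim1$.

(b) $\displaystyle\int_0^{2v}\frac{dy}{\varphi(y)(1+b(y))}\lesssim\frac1\gamma$.

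(c) For every $x\in\mathcal C_R$, $\displaystyle\int\min\{1,e^{2(\langle u,x\rangle_+-a)}\}\,\lambda(du)\lesssim\gamma$.

*Proof.* We have $\varphi(y)\propto(1-y^2/R^2)_+^{(d-1)/2}$. For $\|x\|=R$ and $u\sim\lambda$, the density $\tilde\varphi$ of $\langle u,x\rangle$ has the same form with exponent $(d-3)/2$. Both normalizing factors are $\asymp v^{-1/2}$. Since $d\ge v^{20}$,
$$\varphi(y),\tilde\varphi(y)\lesssim v^{-1/2}e^{-(1-3/d)y^2/(2v)}\ \text{ on }\mathbb R,\qquad \varphi\asymp g\ \text{ on }[0,2v].\tag{4}$$

(a) Since $b(y)\le e^{2(y-a)}$, (4) gives $\omega\lesssim e^{2(v-a)}=\theta$. On $[2v-\sqrt v,2v]$,
$$b(y)\varphi(y)\asymp e^{2(y-a)}g(y)=\theta g(y-2v).$$
This proves $\omega\gtrsim\theta$ and the claim for $\mu_j$. The claim for $\mu$ follows from (4).

(b) On $[0,a]$ we have $g(y)\ge\gamma e^{(a-y)/2}$. On $[a,2v]$ we have $1+b(y)\ge\frac12e^{2(y-a)}$ and
$$g(y)e^{2(y-a)}=\gamma\exp\Big((y-a)\Big(2-\frac{y+a}{2v}\Big)\Big)\ge\gamma e^{(y-a)/4}.$$
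Integrate the reciprocals.

(c) By monotonicity we may take $\|x\|=R$. Bounding the exponent in (4) by its tangent at $a$ gives $\tilde\varphi(y)\lesssim\gamma e^{-\zeta(y-a)}$, where $\zeta=(1-3/d)a/v\in[\frac12,\frac32]$. So $y\ge0$ contributes $\lesssim\gamma$. The range $y<0$ contributes at most $e^{-2a}\le\gamma$. ∎

By (a), $z\le N^2$ implies $k\le N^8$.

**Lemma D.2 (The instances are admissible).** Let $U$ be spread and $z\le N^2$. Both losses are $8$-Lipschitz and $64$-smooth, and they differ by at most $1$. For a universal $c_1$, the Gibbs law of every dataset has Poincaré constant at most $c_1\tau$. Its LSI constant is $\lesssim\tau\log N$.

*Proof.* **Regularity.** The function $b$ is $C^1$, with $b'^2\le8(b^2+b)$ and $0\le b''\le8(1+b)$ almost everywhere. Spreadness gives $\|\nabla B\|\le4B$ and $0\preceq\nabla^2B\preceq16B\,I$. So $f(\cdot;0)$ is $4$-Lipschitz and $16$-smooth.

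Next, $f(\cdot;1)=\Gamma(f(\cdot;0))$, where $\Gamma(y)=y-n\log(1+(1-e^y)/n)$. For $y\le0$ we have $|\Gamma(y)-y|\le1$, $1\le\Gamma'\le2$ and $0\le\Gamma''\le2$. The chain rule gives the stated constants.

**Reduction to $\mathcal D'$.** Every objective is within $1$ of $f_{\mathcal D'}$. By bounded perturbation [22, Sections 4.2 and 5.1], it suffices to treat $\pi_{\mathcal D'}$.

The measures $\mu$ and $\mu_j$ are log-concave, since $\log(e^y-1)$ is concave. A log-concave measure on $\mathcal C_R$ satisfies LSI, and hence the Poincaré inequality, with constant $\lesssim R^2$ [21]. This settles $k=0$, so assume $k\ge1$.

**Poincaré inequality.** Fix a smooth $h$ and put $\mathcal I=\int\|\nabla h\|^2B\,d\mu$. Then
$$(1+z)\operatorname{Var}_{\pi_{\mathcal D'}}h\le\operatorname{Var}_\mu h+\omega\sum_j\operatorname{Var}_{\mu_j}h+\omega\sum_j(\mathbb E_{\mu_j}h-\mathbb E_\mu h)^2.\tag{5}$$

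Let $\bar h_j(y)$ be the mean of $h$ on the slice $\langle u_j,x\rangle=y$. Both $\mu$ and $\mu_j$ are uniform on each slice. Conditioning on a slab from Lemma D.1(a) moves a mean by at most a constant times the standard deviation. The two conditioned means are averages of $\bar h_j$ over subintervals of $[0,2v]$. Hence
$$(\mathbb E_{\mu_j}h-\mathbb E_\mu h)^2\lesssim\operatorname{Var}_\mu h+\operatorname{Var}_{\mu_j}h+\Big(\int_0^{2v}|\bar h_j'|\Big)^2.$$

Parametrize the slice by $yu_j+\sqrt{1-y^2/R^2}\,x'$, with $x'$ uniform in $u_j^\perp\cap\mathcal C_R$. Differentiating in $y$ gives
$$\bar h_j'(y)^2\le2\,\mathbb E_{\rm slice}\Big[\langle u_j,\nabla h\rangle^2+\frac{y^2}{R^2-y^2}\|\nabla h\|^2\Big].$$
On $[0,2v]$ the fraction is at most $8v/d\le1/k$. Cauchy–Schwarz, Lemma D.1(b), the bound $1+b_j\le B$ and spreadness now give
$$\sum_j\Big(\int_0^{2v}|\bar h_j'|\Big)^2\lesssim\frac1\gamma\sum_j\int\Big[\langle u_j,\nabla h\rangle^2+\frac{\|\nabla h\|^2}k\Big]B\,d\mu\le\frac{3\mathcal I}\gamma .$$
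So the right side of (5) is $\lesssim((1+z)R^2+\omega/\gamma)\,\mathcal I\lesssim\tau\mathcal I$. Divide by $1+z$.

**LSI.** Every mixture weight of $\pi_{\mathcal D'}$ is at least $N^{-8}$. Decomposing the entropy over the mixture gives
$$\operatorname{Ent}(h^2)\le O(R^2)\,\mathbb E\|\nabla h\|^2+8\log N\;\mathbb Eh^2.$$
Apply this to $h-\mathbb Eh$. Then use the Poincaré inequality and Rothaus's lemma [22, Section 5.1], which states that $\operatorname{Ent}(h^2)\le\operatorname{Ent}((h-\mathbb Eh)^2)+2\operatorname{Var}h$. ∎

**Search strategies.** A *search of volume $V\le1$* is a randomized procedure facing a hidden finite subset of the sphere, of unknown size. It adaptively names measurable sets and receives the hidden points in each. The union of the named sets always has $\lambda$-measure at most $V$. It finally returns a number in $[0,1]$.

**Lemma D.3 (Searches have low degree).** If the hidden set consists of $k$ independent $\lambda$-points, the expected return is $\sum_{j\ge0}e_j\binom kj$. The coefficients do not depend on $k$ and satisfy $|e_j|\le(2V)^j$.

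*Proof.* It suffices to treat deterministic searches. Add a final query, whose answer is ignored, so that the explored measure is exactly $V$.

A run finds exactly the points indexed by $I$ if and only if two conditions hold. The run on those points alone finds them all, and the remaining points avoid the set explored by that run. The expected return is therefore
$$\sum_{i=0}^k\binom ki\,m_i\,(1-V)^{k-i}.$$
Here $m_i$ is the expected return on $i$ hidden points, counted only on the event that all $i$ are found.

For the constant return $1$, this sum is $1$ for every $k$, which forces $m_i=V^i$ by induction. So $0\le m_i\le V^i$ in general. Expanding $(1-V)^{k-i}$ gives the claim with $e_j=\sum_{i\le j}\binom jim_i(-V)^{j-i}$. ∎

**Lemma D.4 (Unlearners are searches).** There is a universal $c_2\ge1$ with the following property. Let a local unlearner have cost at most $\Lambda$, and suppose $V:=c_2\gamma(\Lambda+2)\le1$. Give a search the unlearner's input and some of the vectors of $U$, and hide the others. Then a search of volume $V$ can simulate the unlearner and return $1/B(\text{output})$, except with probability $2^{-N}$.

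*Proof.* On inadmissible instances, stop the unlearner and output $0$ if it would break its rules or its budget.

Start a new block at every jump and after every $T=\lfloor1/\eta'\rfloor$ consecutive noisy steps. A full block costs at least $1$. Counting the output point as one more block, there are at most $\Lambda+2$ blocks.

At the start $x_0$ of a block, draw its noise in advance, and reveal it to the unlearner one step at a time. Set
$$G_t=\sqrt{2\eta'}\sum_{i<t}W_i,\qquad Y(u)=\max_{0\le t'\le t\le T}\langle u,G_t-G_{t'}\rangle\ge0 .$$
Projection onto the ball multiplies a vector by a number in $(0,1]$. So $y_t=\langle u,x_t\rangle_+$ obeys
$$y_{t+1}\le\big(y_t+8\eta'+\langle u,G_{t+1}-G_t\rangle\big)_+ .$$
It follows that $y_t\le y_0+8+Y(u)$, whatever drifts are chosen.

The germs of the losses at $x$ depend only on the vectors with $\langle u_j,x\rangle\ge a$. Hence the whole block can be simulated after one query to
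$$Q=\{u:\langle u,x_0\rangle_++8+Y(u)\ge a\}.$$

We now bound $\lambda(Q)$. Let $q=\lceil Nv\rceil$. Doob's inequality gives $\mathbb EY(u)\le6$. For a spread list $u_1',\dots,u_q'$, Cauchy–Schwarz shows that $\sum_lY(u_l')$ is a $2\sqrt q$-Lipschitz function of $(W_i)_{i<T}$. Gaussian concentration then gives
$$\mathbb E\exp\Big(2\sum_lY(u_l')\Big)\le e^{20q}.$$
We also have
$$\mathbf 1_Q(u)\le e^{16+2Y(u)}\min\{1,e^{2(\langle u,x_0\rangle_+-a)}\}.$$

The moment $\mathbb E\lambda(Q)^q$ is the probability that $q$ independent $\lambda$-vectors all lie in $Q$. For spread lists, use the last two displays and Lemma D.1(c). For the other lists, use (3). This gives $\mathbb E\lambda(Q)^q\le(c_2\gamma/e)^q$ for a universal $c_2$.

By Markov's inequality, $\lambda(Q)>c_2\gamma$ has conditional probability at most $e^{-q}$. In that case the search stops without querying $Q$ and returns $0$. The total failure probability is at most $(\Lambda+2)e^{-q}\le\gamma^{-1}e^{-Nv}\le2^{-N}$. ∎

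**Lemma D.5 (Extrapolation).** Let $1\le X\le N^2$ and $0<\omega\le N^{-4}/64$. Let $\Phi$ be a real polynomial of degree at most $2N$ with $|\Phi(z)|\le\delta(1+z)^2$ on $\omega\mathbb Z\cap[0,X]$. Then
$$|\Phi(-1)|\lesssim\delta\,e^{4N/\sqrt X}.$$

*Proof.* Let $\|\Phi\|$ be the maximum of $|\Phi|$ on $[0,X]$. Markov's polynomial inequality gives $|\Phi'|\le8N^2\|\Phi\|/X$ there. Rounding down to the grid,
$$|\Phi(z)|\le\delta(1+z)^2+\frac{\|\Phi\|}{8X^2}.$$
This gives first $\|\Phi\|\le8\delta X^2$, and then $|\Phi(z)|\le\delta(2+z)^2$ on all of $[0,X]$.

Let $\mathcal G$ be the Green function of the Riemann sphere minus $[0,X]$. The function
$$\log\Big|\frac{\Phi(z)}{(2+z)^2}\Big|-2N\,\mathcal G(z,\infty)-2\,\mathcal G(z,-2)$$
is subharmonic on this domain, with removable singularities at $-2$ and $\infty$. By the maximum principle it is at most $\log\delta$.

Finally, $\mathcal G(-1,\infty)=\operatorname{arccosh}(1+2/X)\le2/\sqrt X$. By domain monotonicity, $\mathcal G(-1,-2)$ is at most its value for $X=1$, which is a universal constant. ∎

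**Completion of the proof.** Take $\tau=C/c_1$ and $\Lambda=s\kappa$. For large $c_0$ we have $C\ge\log n$. Since $\omega/\gamma\asymp\tau$, the volume in Lemma D.4 satisfies
$$V/\omega\le\bar s:=c_3(s+1/\log n),$$
where $c_3\ge1$ is universal and independent of $N$. For a large universal $c_4$, set
$$N=\lceil c_4(\bar s+\log n)\rceil,\qquad X=\frac N{16\bar s}.$$
Then $1\le X\le N^2$, $\omega\le N^{-4}/64$ and $V\le1$. For large $c_0$, the hypothesis on $\kappa$ gives $\tau\ge N^{50}$, and $d$ obeys the stated bound.

Our collection consists of the instances with $U$ spread and $k\omega\le X$. Lemma D.2 proves part 1.

By Lemma 3.1, choose $\eta_0$ so that the learner is within $2^{-N}$ of the Gibbs law in total variation on the whole collection. Fix an unlearner. Let $\delta$ be the supremum of $\mathrm{TV}(\rho,\nu')$ over the collection.

For $z=k\omega\le X$, draw $U\sim\lambda^{\otimes k}$ and give the unlearner an input from $\pi_{\mathcal D}$. Let $m(k)=\mathbb E[1/B(\text{output})]$. By (2), (3) and the choice of $\eta_0$,
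$$\Big|m(k)-\frac1{1+z}\Big|\le\delta+3\cdot2^{-N}.$$

Split the input according to the mixture in (2).

- With probability $1/Z(z)$, it has law $\mu$ and is independent of all $k$ vectors.
- Otherwise, by exchangeability, we may take it to have law $\mu_1$. We reveal $u_1$. The remaining $k-1$ vectors are independent of $u_1$ and of the input.

In each case the search of Lemma D.4 can generate the input and the revealed vector itself, without knowing $k$. Let $E_0(k)$ and $E_1(k-1)$ be the two expected returns. Then $m(k)$ is within $2^{-N}$ of
$$\frac{E_0(k)+(1+1/n)\,z\,E_1(k-1)}{Z(z)},$$
where the second term is $0$ for $k=0$.

Truncate both expansions from Lemma D.3 at degree $N$. Since $2kV\le2X\bar s=N/8$, each truncation error is at most
$$\sum_{j>N}\frac{(N/8)^j}{j!}\le\sum_{j>N}(e/8)^j\le2^{-N}.$$
So there is a polynomial $\Psi$ of degree at most $N+1$ with
$$\Big|\frac{\Psi(z)}{Z(z)}-\frac1{1+z}\Big|\le\delta+5\cdot2^{-N}\qquad\text{on }\omega\mathbb Z\cap[0,X].$$

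Let $\Phi(z)=(1+z)\Psi(z)-Z(z)$. On the grid, $|\Phi(z)|\le2(\delta+5\cdot2^{-N})(1+z)^2$. Also $\Phi(-1)=-Z(-1)=1/n$. Lemma D.5 yields
$$\frac1n\lesssim\big(\delta+5\cdot2^{-N}\big)\,e^{16\sqrt{N\bar s}}.$$
For large $c_4$ we have $2^{-N}e^{16\sqrt{N\bar s}}\le e^{-N/2}\le n^{-c_4/2}$, so that term can be absorbed into the left side. Since $N\bar s\lesssim1+s^2+s\log n$, some member of the collection has
$$\mathrm{TV}(\rho,\nu')\ge\delta_0:=\frac1n\exp\Big(-c_5\big(1+s+\sqrt{s\log n}\big)\Big)$$
for a universal $c_5$.

It remains to convert this into a divergence. For $\alpha\le2$, Pinsker's inequality gives $D_\alpha\ge2\delta_0^2\ge\alpha\delta_0^2$.

For $2\le\alpha\le n$, we may assume that $h=d\rho/d\nu'$ exists, since otherwise the divergence is infinite. Pointwise,
$$h^\alpha\ge1+\alpha(h-1)+\tbinom\alpha2(h-1)_+^2 .$$
Hence $\mathbb Eh^\alpha\ge1+\binom\alpha2\delta_0^2$. As $\alpha\delta_0\le1$, this gives $D_\alpha\ge\alpha\delta_0^2/4$. Since $\varepsilon_0=\alpha/(2n^2)$, part 2 follows. ∎

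## E Proof of Corollary 3.5

Let $\ell=\log(\varepsilon_0/\varepsilon)$. The hypotheses give $r\asymp\log n$ and $\log(1/\varepsilon)\asymp\ell+\log n$.

For sufficiency, take $s=\min\{2\ell,4\ell^2/r\}\asymp\ell^2/\log(1/\varepsilon)$. Then $s+\sqrt{rs}\ge2\ell\ge\ell+\log80$, so Theorem 3.3 gives loss at most $\varepsilon$.

For necessity, take $s=c'\ell^2/(\ell+\log n)$ with a small universal $c'>0$. Then $s+\log n\le\log(1/\varepsilon)$, so Theorem 3.4 applies. Moreover,
$$c_0\big(1+s+\sqrt{s\log n}\big)\le c_0+c_0\big(c'+\sqrt{c'}\big)\ell<\ell$$
once $c$ is large. Every local unlearner of cost at most $s\kappa$ therefore has loss above $\varepsilon$ on some instance. ∎
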